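# On the Limits of Transporting Mini-batches: A Hierarchy Is No Better than Its Largest Subproblem

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical mini-batch optimal transport solves $m\times m$ transport problems between pairs of mini-batches, and then a $k\times k$ problem that couples the mini-batches. One would hope that well-chosen mini-batches make it about as accurate as a single problem on all $km$ points. We prove that this is impossible in every dimension $d\ge2$ if the mini-batches of each measure are formed without seeing the other measure. Over all such ways of forming them, the minimax error of the transportation plan has order $\max(k,m)^{-1/d}$. Over unbiased ways, the minimax bias of the quadratic loss has order $\max(k,m)^{-2/d}$. One transport problem of size $\max(k,m)$ already attains both rates. The same holds at every fixed depth, and up to a polylogarithmic factor at unbounded depth. The lower bounds hold even for exactly known densities that are arbitrarily close to uniform in any $C^s$ norm. The proof uses closed loops of optimal maps, which force the mini-batches of an accurate scheme to be almost invariant under local affine maps.

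## 1. Introduction

Memory limits the size of the optimal transport (OT) problems that can be solved inside a learning pipeline. Mini-batch OT (m-OT) works around this limit by averaging small problems (Genevay et al., 2018; Sommerfeld et al., 2019; Fatras et al., 2020). Nguyen et al. (2022) replace the average by a second OT problem between the mini-batches. Their scheme, BoMb-OT, is meant to come closer to full OT while solving only small problems. Related methods couple batches, clusters or recursive partitions (Lee et al., 2019; Blumberg et al., 2020; Alvarez-Melis et al., 2022).

The available theory does not say how far this approach can go. The approximation theorem of Nguyen et al. (2022) uses all possible mini-batches, so its outer problem is larger than the original one. Boïté et al. (2026) and Jeon (2026) give rates for averaged plans in the semidiscrete setting, without an outer problem. For trees filled with independent letters, the theory of filtrations shows that iterated transport distances need not tend to zero (Vershik, 1995; Ceillier, 2012). These results concern particular ways of drawing mini-batches. They leave room for a better design based on clustering, stratification, coresets or learning.

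There is good reason to look for such a design. On the line, sorted mini-batches attain the accuracy of full OT on all $km$ points. In any dimension, the same is true of mini-batches built from the optimal map. Thus counting support points or plans cannot rule out a good design.

**Contribution:** We determine the best accuracy of the hierarchical approach over all ways of forming the mini-batches of the two measures separately.

1. For $d\ge2$, a hierarchy of fixed depth whose largest subproblem has size $M$ has minimax plan error of order $M^{-1/d}$ and minimax bias of order $M^{-2/d}$. All the other levels together gain at most a constant factor.

2. At arbitrary depth, a hierarchy with $n$ leaves gains at most a factor $(\log n/\log M)^{C}$. In particular, every binary hierarchy has worst-case error at least $c(\log n)^{-C}$.

3. The proof rests on a gap theorem for random measures. If a random measure takes few values and is almost invariant under local volume-preserving affine maps, then the mass near a typical point is either comparable to volume or of order one.

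We use the fact that a closed loop of optimal maps can rearrange a measure. This holonomy belongs to the geometry of Otto (2001) and was studied by Abdelgalil and Georgiou (2024; 2026). They show that diffeomorphisms isotopic to the identity are finite compositions of optimal maps. We need a localized, uniform version of a special case, which we prove directly.

**Organization:** Section 2 gives the background and Section 3 states the results. Section 4 applies them to existing schemes, and Section 5 concludes. The proofs are in the supplement.

**Notation:** Let $\Omega=[-\frac12,\frac12]^d$, and let $\lambda$ be the uniform distribution on $\Omega$. We write $\mathbb B(x,h)$ for a closed ball and $Q(z,\rho)=z+[-\rho,\rho]^d$ for a cube, with $aQ(z,\rho)=Q(z,a\rho)$. The push-forward of $\mu$ by $T$ is $T\sharp\mu$. Positive constants $c,C$ may change from line to line. They depend only on $d$ and on the parameters $s,\eta$ introduced below.

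## 2. Background on hierarchical mini-batch optimal transport

### 2.1. Wasserstein distance and smooth pairs

Let $\Pi(\mu,\nu)$ be the set of couplings of $\mu$ and $\nu$, and let $W_p^p(\mu,\nu)=\min_{\pi\in\Pi(\mu,\nu)}\int|x-y|^p\,d\pi$.

A *gradient map* is a map $T=\mathrm{id}+\nabla v$ with $v\in C_c^\infty(\mathbb R^d)$ and $\|\nabla^2v\|\le\frac12$ everywhere. It is a diffeomorphism and the gradient of a convex function. By the theorem of Brenier (1991), if $\mu$ has a density, then $\pi^*=(\mathrm{id},T)\sharp\mu$ is the unique optimal plan for $W_2(\mu,T\sharp\mu)$.

**Definition 2.1 (Smooth pairs).** Fix an integer $s\ge1$ and $0<\eta\le\frac12$. The class $\mathcal C$ consists of the pairs $(\mu,\nu)=(\mu,T\sharp\mu)$ such that:

- $T$ is a gradient map whose potential $v$ is supported in the interior of $\Omega$, and $\|T-\mathrm{id}\|_{C^s}\le\eta$;
- $\mu$ and $\nu$ have smooth densities on $\Omega$ within $\eta$ of $1$ in $C^s(\Omega)$.

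A lower bound on this small class also holds on every class that contains it.

### 2.2. Mini-batch schemes

Given mini-batch measures $\alpha_1,\dots,\alpha_k$ and $\beta_1,\dots,\beta_k$, each on $m$ points, the BoMb-OT loss with ground cost $W_2^2$ is
$$\min_\gamma\sum_{i,j}\gamma_{ij}W_2^2(\alpha_i,\beta_j).$$
Here $\gamma$ couples two uniform distributions on $\{1,\dots,k\}$. The resulting plan is $\sum_{i,j}\gamma_{ij}\pi_{ij}$, where $\pi_{ij}\in\Pi(\alpha_i,\beta_j)$ is optimal. The m-OT uses $\gamma_{ij}=k^{-2}$. Other ground costs and entropic regularization change $\gamma$ and $\pi_{ij}$, but not their marginals.

## 3. The accuracy of hierarchical transport

### 3.1. Mini-batch trees and batching rules

**Definition 3.1 (Trees and hierarchical plans).** A *tree* of shape $(m_1,\dots,m_L)$ consists of a random index $I=(I_1,\dots,I_L)\in\prod_\ell\{1,\dots,m_\ell\}$ with an arbitrary law, and a point $x_i\in\Omega$ for each value $i$ of the index. Its *level-$\ell$ mini-batch* is the random measure
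$$A_\ell=\mathrm{Law}(x_I\mid I_{\le\ell}),\qquad 0\le\ell\le L.$$
Thus $A_0$ is the weighted measure on all the leaves, and $A_L=\delta_{x_I}$.

Let $(I',y)$ be a second tree of the same shape. Couple $I$ and $I'$ so that, given $(I_{\le\ell},I'_{\le\ell})$, the pair $(I_{\ell+1},I'_{\ell+1})$ has marginals $\mathrm{Law}(I_{\ell+1}\mid I_{\le\ell})$ and $\mathrm{Law}(I'_{\ell+1}\mid I'_{\le\ell})$, for every $\ell<L$. The law of $(x_I,y_{I'})$ is called a *hierarchical plan*.

For shape $(k,m)$ and uniform weights, these are exactly the plans $\sum\gamma_{ij}\pi_{ij}$ with arbitrary couplings $\gamma$ and $\pi_{ij}$. In general, they are the couplings underlying the nested distance of Pflug and Pichler (2012).

**Definition 3.2 (Batching rule).** A *batching rule* is a pair of measurable maps. One sends $(\mu,\omega)$ to a source tree, and the other sends $(\nu,\omega)$ to a target tree. The random seed $\omega$ is shared and is independent of $(\mu,\nu)$. The rule is *unbiased* if the two leaf measures have expectations $\mu$ and $\nu$.

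A rule has exact access to its own measure and unlimited computing power. Its mini-batches may overlap, carry unequal weights or consist of synthetic points.

For a given rule, define the plan error and the loss by
$$\mathcal E(\mu,\nu)=\min_\pi W_1(\pi,\pi^*),\qquad \mathcal D(\mu,\nu)=\min_\pi\int|x-y|^2\,d\pi .$$
Both minima are over hierarchical plans between the two trees. A lower bound on $\mathcal E$ therefore holds whatever costs and solvers select the plan. For shape $(k,m)$ and uniform weights, $\mathcal D$ is the loss of Section 2.2.

### 3.2. Lower bound and minimax rates

**Theorem 3.3 (Lower bound for every batching rule).** *Let $d\ge2$. For every $K\ge1$ there is a probability distribution $\mathsf P_K$ on $\mathcal C$ with the following property. Let $M\ge2$, and take any shape with*
$$\max_\ell m_\ell\le M,\qquad n:=\prod_\ell m_\ell\le M^K .$$
*For any batching rule of this shape and $(\mu,\nu)\sim\mathsf P_K$:*

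*(i)* $\mathbb P\big(\mathcal E(\mu,\nu)\ge cK^{-C}M^{-1/d}\big)\ge cK^{-C}$.

*(ii) If the rule is unbiased, then* $\mathbb E\big[\mathcal D(\mu,\nu)-W_2^2(\mu,\nu)\big]\ge cK^{-C}M^{-2/d}$.

The proof is in Appendices A.1–A.5. One can always take $K=L$. The distribution $\mathsf P_K$ is supported on a family with finitely many parameters, and it depends neither on $M$ nor on the rule.

**Theorem 3.4 (Minimax rates).** *Fix the depth $L$, and put $M=\max_\ell m_\ell\ge2$ and $n=\prod_\ell m_\ell$. For $d\ge2$,*
$$\inf_{\text{rules}}\ \sup_{\mathcal C}\ \mathbb E\,\mathcal E\asymp M^{-1/d},\qquad \inf_{\text{unbiased rules}}\ \sup_{\mathcal C}\ \big(\mathbb E\,\mathcal D-W_2^2\big)\asymp M^{-2/d},$$
*with constants depending only on $d,s,\eta,L$. Both rates are attained by solving one $M\times M$ problem.*

*If $d=1$, or if the trees may depend on both measures, then the minimax plan error has order $n^{-1/d}$.*

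The proof is in Appendix A.6. The last assertion shows that both the dimension assumption and separate batching are needed for Theorem 3.3.

### 3.3. Why the hierarchy fails

**Accuracy forces symmetry.** If a hierarchical plan is accurate, then $T$ approximately carries the law of the source mini-batch to the law of the target mini-batch, at every level. Follow a loop $\lambda\to\mu_1\to\dots\to\lambda$. The rule returns to the same tree, but the composition of the optimal maps need not be the identity. On a chosen cube, it can be any volume-preserving affine map near the identity. Each level of the tree of $\lambda$ must be almost invariant in law under these maps.

**Symmetry excludes clusters and samples.** Repeated shears stretch a small cluster, so invariant mini-batches cannot be clusters of intermediate size. A sparse uniform sample is invariant in law. However, independent shears in many cubes turn it into more distinct configurations than the tree has nodes.

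**The remaining options are too far apart.** At a resolution $h$ somewhat larger than the error, the ball of radius $h$ around a typical point has mini-batch mass either $O(h^d)$ or of order one. The root is of the first kind and a leaf is of the second. Some level must therefore branch into at least about $h^{-d}$ children.

## 4. Consequences for mini-batch schemes

**BoMb-OT:** Drawing a data set and subsampling it is an unbiased batching rule. So is partitioning it in any manner and weighting the parts by size. For every such method, the worst-case bias is at least $c\max(k,m)^{-2/d}$, however large the data set is. In particular, when $k\le m$, no design of mini-batches improves on the rate of one stratified mini-batch. This is compatible with the experiments of Nguyen et al. (2022), since it allows gains by constant factors.

**Deep hierarchies:** Taking $K=\log n/\log M$ in Theorem 3.3 gives
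$$\sup_{\mathcal C}\mathbb E\,\mathcal E\ge c\,M^{-1/d}\Big(\frac{\log M}{\log n}\Big)^{C}.$$
To gain a factor $\Lambda$ over one solve of size $M$, a tree therefore needs $n\ge M^{c\Lambda^{1/C}}$ leaves. Recursive matching of separately built balanced binary trees has no polynomial convergence rate.

**A fixed hard pair:** Take any sequence of rules of fixed depth with $M\to\infty$. Apply the reverse Fatou lemma to the conditional probabilities, given $(\mu,\nu)$, of the events in Theorem 3.3(i). This gives one pair in $\mathcal C$ for which $\limsup M^{1/d}\,\mathbb E\,\mathcal E(\mu,\nu)>0$.

**Methods that avoid the bound:** Hierarchical Refinement (Halmos et al., 2025) partitions the two data sets jointly. Multiscale solvers such as that of Gerber and Maggioni (2017) may revise the coarse coupling at finer scales. Our results show that some such departure from separate batching or hierarchical plans is necessary for a better rate.

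## 5. Conclusion

In dimension two or more, a hierarchy of separately formed mini-batches of fixed depth has the accuracy of its largest subproblem. The obstruction comes from the geometry of optimal maps and persists with unlimited data. We do not know whether the polylogarithmic factor at unbounded depth can be removed. Our results concern quadratic OT and balanced couplings, so unbalanced variants remain to be studied.

## References

- Abdelgalil, M. and Georgiou, T. T. The holonomy of optimal mass transport: the Gaussian-linear case. arXiv:2408.14707, 2024.
- Abdelgalil, M. and Georgiou, T. T. A Ballantine-type factorization of diffeomorphisms. arXiv:2609.06180, 2026.
- Alvarez-Melis, D., Fusi, N., Mackey, L., and Wagner, T. Budget-constrained bounds for mini-batch estimation of optimal transport. arXiv:2210.13630, 2022.
- Blumberg, A. J., Carrière, M., Mandell, M. A., Rabadan, R., and Villar, S. MREC: a fast and versatile framework for aligning and matching point clouds with applications to single cell molecular data. Preprint, 2020.
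- Boïté, S., Delon, J., and Nadjahi, K. Expected batch optimal transport plans and consequences for flow matching. arXiv:2605.12174, 2026.
- Brenier, Y. Polar factorization and monotone rearrangement of vector-valued functions. *Comm. Pure Appl. Math.*, 1991.
- Ceillier, G. The filtration of the split-words process. *Probab. Theory Related Fields*, 2012.
- Eskin, A. and Margulis, G. Recurrence properties of random walks on finite volume homogeneous manifolds. In *Random Walks and Geometry*, 2004.
- Fatras, K., Zine, Y., Flamary, R., Gribonval, R., and Courty, N. Learning with minibatch Wasserstein: asymptotic and gradient properties. *AISTATS*, 2020.
- Genevay, A., Peyré, G., and Cuturi, M. Learning generative models with Sinkhorn divergences. *AISTATS*, 2018.
- Gerber, S. and Maggioni, M. Multiscale strategies for computing optimal transport. *JMLR*, 2017.
- Grossmann, A., Morlet, J., and Paul, T. Transforms associated to square integrable group representations I. *J. Math. Phys.*, 1985.
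- Halmos, P., Gold, J., Liu, X., and Raphael, B. J. Hierarchical Refinement: optimal transport to infinity and beyond. *ICML*, 2025.
- Jeon, J. Sharp error asymptotics for expected batch optimal transport plans: the semidiscrete case. arXiv:2612.01230, 2026.
- Lee, J., Dabagia, M., Dyer, E., and Rozell, C. Hierarchical optimal transport for multimodal distribution alignment. *NeurIPS*, 2019.
- Nguyen, K., Nguyen, D., Nguyen, Q., Pham, T., Bui, H., Phung, D., Le, T., and Ho, N. On transportation of mini-batches: a hierarchical approach. *ICML*, 2022.
- Otto, F. The geometry of dissipative evolution equations: the porous medium equation. *Comm. Partial Differential Equations*, 2001.
- Pflug, G. C. and Pichler, A. A distance for multistage stochastic optimization models. *SIAM J. Optim.*, 2012.
- Sommerfeld, M., Schrieber, J., Zemel, Y., and Munk, A. Optimal transport: fast probabilistic approximation with exact solvers. *JMLR*, 2019.
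- Vershik, A. M. Theory of decreasing sequences of measurable partitions. *St. Petersburg Math. J.*, 1995.

# Supplement

## A. Proofs

We assume $d\ge2$ in Appendices A.1–A.5. Consider the group of affine maps $gx=Ex+t$ with $\det E=1$, with its Haar measure $dE\,dt$. Put
$$N_\tau=\{g:\|E-\mathrm{Id}\|\le\tau,\ |t|\le\tau\}.$$
For $\tau\le\frac12$ we have $N_\tau N_\tau\subset N_{3\tau}$, and the Haar measure satisfies $|N_\tau|\asymp\tau^D$, where $D=d^2+d-1$.

### A.1. Loops of optimal maps and invariance

For a cube $Q$ of half-side $\rho$ with $2Q\subset\operatorname{int}\Omega$, put $\tau_Q=c_0\rho^{4ds+1}$. We take $c_0$ small enough that, for $g\in N_{3\tau_Q}$, both $g$ and $g^{-1}$ move points of $\Omega$ by at most $\rho/16$.

**Lemma A.1 (Loops).** *There is an integer $q$ such that the following holds for small $c_0$. For every such $Q$ and every $g\in N_{3\tau_Q}$, there are gradient maps $T_1,\dots,T_q$, continuous in $g$, with the properties below. Put $\mu_0=\lambda$, $\mu_i=T_i\sharp\mu_{i-1}$ and $S_g=T_q\cdots T_1$.*

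*(a) Each $(\mu_{i-1},\mu_i)$ belongs to $\mathcal C$, and $\mu_q=\lambda$.*

*(b) $S_g=g$ on $\frac{17}{16}Q$, and $S_g=\mathrm{id}$ outside $2Q$.*

*(c) Every composition of consecutive $T_i$, and its inverse, is $\sqrt2$-Lipschitz.*

*Proof.* We first work in coordinates where $Q=\square_4$, writing $\square_a=[-a,a]^d$. The parameters below are small, so all maps are close to the identity. The inverse of such a gradient map is again a gradient map, by the Legendre transform. Its potential vanishes outside the support of the original potential.

*Step 1: a shear from four gradient maps.* Fix $\zeta\in C_c^\infty(\operatorname{int}\square_8)$ equal to $1$ on $\square_7$. Take $i\ne j$, a small number $\kappa$, and a small smooth function $\Gamma$ supported in $[-5.5,5.5]$. Put
$$P=\big(\mathrm{Id}+\kappa(e_ie_j^\top+e_je_i^\top)\big)^{1/2}.$$
Let $G_1,G_2,G_3$ be the gradient maps with respective potentials
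$$\tfrac12\zeta(x)\,x^\top(P-\mathrm{Id})x,\qquad \zeta(x)\,\Gamma(e_j^\top Px),\qquad \zeta(x)\,\Gamma(x_j).$$
Since $P^2e_j=e_j+\kappa e_i$, on $\square_{6.5}$ we have
$$G_1G_2G_1^{-1}x=x+\Gamma'(x_j)(e_j+\kappa e_i)=G_3\big(x+\kappa\Gamma'(x_j)e_i\big).$$
Thus $\Sigma=G_3^{-1}G_1G_2G_1^{-1}$ equals the shear $x\mapsto x+\kappa\Gamma'(x_j)e_i$ on $\square_{6.5}$ and has Jacobian $1$ there. It fixes every point outside $\square_8$. It also fixes every $x$ with $|x_j|\ge6$, because then $G_2$ fixes $G_1^{-1}x$ and $G_3$ fixes $x$.

Let $p$ be a polynomial of degree at most $d$ with coefficients $O(\sigma)$. Choose $\kappa=\sqrt\sigma$, and let $\Gamma(t)$ be $\kappa^{-1}\int_0^tp$ times a fixed cutoff equal to $1$ on $[-5,5]$. The resulting map $\Sigma_{ij}[p]$ equals $x\mapsto x+p(x_j)e_i$ on $\square_5$. Its four potentials are $O(\sqrt\sigma)$ in every $C^k$ norm.

*Step 2: exact preservation of volume.* We use the standard localization by commutators. Given small $a_0,a_1$, put $\sigma=(|a_0|+|a_1|)^{1/d}$ and $\Delta p(t)=p(t)-p(t-\sigma)$. If $\sigma=0$, take all factors to be the identity. Otherwise there is a unique combination $p$ of $t^{d-1}$ and $t^d$ with $\Delta^{d-1}p=a_0+a_1t$, and its coefficients are $O(\sigma)$.

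Start from $V=\Sigma_{ij}[p]$. For each $l\ne j$ in turn, replace $V$ by $V\Theta V^{-1}\Theta^{-1}$, where $\Theta=\Sigma_{jl}[\sigma]$. On $\square_5$, the map $\Theta$ is translation by $\sigma e_j$. Each replacement therefore applies $\Delta$ to the shear profile near $\square_{4.5}$. The final map satisfies
$$Vx=x+(a_0+a_1x_j)e_i\qquad\text{on }\square_{4.5}.\tag{1}$$

If two maps move points by at most $\theta$, their commutator fixes every point farther than $4\theta$ from the support of either one of them. We have used a map supported in each of the $d$ slabs $\{|x_l|\le6\}$. Hence $V$ is the identity outside $\square_{6.25}$. For a point of $\square_{6.25}$, all intermediate points stay in $\square_{6.5}$, where every factor $\Sigma$ has Jacobian $1$. So $V$ preserves volume everywhere.

*Step 3: general $g$.* By Gaussian elimination, every $g$ near the identity is a product of a fixed number of affine maps of the form (1). The parameters can be chosen continuous in $g$ and $O(\|g-\mathrm{id}\|^{1/2})$. For the diagonal part, use
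$$\begin{pmatrix}\theta&0\\0&1/\theta\end{pmatrix}=\begin{pmatrix}1&0\\-a'/\theta&1\end{pmatrix}\begin{pmatrix}1&a\\0&1\end{pmatrix}\begin{pmatrix}1&0\\a'&1\end{pmatrix}\begin{pmatrix}1&-a/\theta\\0&1\end{pmatrix},$$
with $a=|\theta-1|^{1/2}$ and $a'=\operatorname{sign}(\theta-1)\,a$. Composing the corresponding maps from Step 2 gives a volume-preserving $S_g$ that equals $g$ on $\square_{4.25}$ and the identity outside $\square_8$. It has a fixed number $q$ of gradient factors, whose potentials are $O(\|g-\mathrm{id}\|^{1/(4d)})$ in every $C^k$ norm.

*Step 4: rescaling.* In the coordinates above, an element of $N_{3\tau_Q}$ is within $C\tau_Q/\rho$ of the identity. In the original coordinates, therefore,
$$\|T_i-\mathrm{id}\|_{C^{s+1}}\le C\rho^{-s}(\tau_Q/\rho)^{1/(4d)}=Cc_0^{1/(4d)}.$$
For small $c_0$, this gives (c) and the $C^s$ bounds in (a). ∎

For random probability measures $A,B$, let $\mathbb W(A,B)$ be the infimum of $\mathbb E\,W_1(A,B)$ over couplings of their laws. This is a metric on laws, and
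$$\mathbb W(S\sharp A,S\sharp B)\le\operatorname{Lip}(S)\,\mathbb W(A,B).$$

**Definition A.2.** A random probability measure $A$ on $\Omega$ is *$\varepsilon$-invariant on $Q$* if, for every $g\in N_{\tau_Q}$, there is a $2$-Lipschitz diffeomorphism $S$ of $\mathbb R^d$ such that $S=g$ on $Q$, $S=\mathrm{id}$ outside $2Q$, and $\mathbb W(S\sharp A,A)\le\varepsilon$.

For such a map, $S^{-1}=g^{-1}$ on $\frac{15}{16}Q$. Hence
$$S\sharp A\ \text{ and }\ g\sharp A\ \text{ agree on }\tfrac{15}{16}Q.\tag{2}$$

Define a distribution $\mathsf P_Q$ on $\mathcal C$ as follows. Draw $g$ from normalized Haar measure on $N_{3\tau_Q}$. Then choose uniformly one of the $2q$ pairs $(\mu_{i-1},\mu_i)$ and $(\mu_i,\mu_i)$, $1\le i\le q$, from its loop. For a pair with optimal map $T$, put
$$\mathcal R(\mu,\nu)=\min_{\pi\text{ hierarchical}}\int|y-Tx|\,d\pi .$$

**Lemma A.3 (Accuracy gives invariance).** *There is $c_1>0$ with the following property. Fix a rule and its seed. If $\mathsf P_Q(\mathcal R>\varepsilon)<c_1$, then every level of the source tree of $\lambda$ is $9q\varepsilon$-invariant on $Q$.*

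*Proof.* Write $A^\mu$ and $B^\nu$ for the source and target mini-batches at level $\ell$. Consider a hierarchical plan. By backward induction on $\ell$, the law of $(x_I,y_{I'})$ given $(I_{\le\ell},I'_{\le\ell})$ is a coupling of $A^\mu$ and $B^\nu$. Therefore
$$\mathbb W(T\sharp A^\mu,B^\nu)\le\mathcal R(\mu,\nu).$$

Call $g$ *good* if all $2q$ pairs of its loop have $\mathcal R\le\varepsilon$. In that case $\mathbb W(T_i\sharp A^{\mu_{i-1}},A^{\mu_i})\le2\varepsilon$ for all $i$. Telescoping with Lemma A.1(c) gives $\mathbb W(S_g\sharp A^\lambda,A^\lambda)\le3q\varepsilon$.

The elements that are not good have measure at most $2qc_1|N_{3\tau_Q}|$. This is less than $\frac12|N_{\tau_Q}|$ for small $c_1$. Given any $g\in N_{\tau_Q}$, we can thus find $g'\in N_{\tau_Q}$ such that both $g'$ and $gg'$ are good.

The map $S=S_{gg'}S_{g'}^{-1}$ is $2$-Lipschitz, equals $g$ on $Q$, and is the identity outside $2Q$. Finally,
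$$\mathbb W(S\sharp A^\lambda,A^\lambda)\le2\,\mathbb W(A^\lambda,S_{g'}\sharp A^\lambda)+\mathbb W(S_{gg'}\sharp A^\lambda,A^\lambda)\le9q\varepsilon.\qquad∎$$

### A.2. Invariant mini-batches have no small clusters

Put $Q_0=Q(0,\frac1{20})$. Given a random measure $A$, let $X,X'$ be conditionally independent with law $A$, and put $Z=X'-X$.

**Lemma A.4.** *If $A$ is $\varepsilon$-invariant on $4Q_0$, then for $0<H\le1$,*
$$\mathbb P\big(X\in2Q_0,\ H\le|Z|\le2H\big)\le C\big(H^d+\varepsilon/H\big).$$

*Proof.* We average a negative power of the norm over random matrices, a device familiar from Eskin and Margulis (2004). Fix a small constant $\kappa>0$. Let $E_0=\operatorname{diag}(e^\kappa,e^{-\kappa},1,\dots,1)$ and $E=O^\top E_0O$, where $O$ is a uniform orthogonal matrix. The ellipsoid $\{|E_0z|\le1\}$ has the volume of the unit ball. In polar coordinates, this says that
$$\mathbb E_O|Ez|^{-d}=|z|^{-d}.$$
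The function $\psi(z)=(1+|z|^d/H^d)^{-1}$ is a strictly concave function of $|z|^{-d}$. By Jensen's inequality,
$$\Psi(z):=\psi(z)-\mathbb E_O\psi(Ez)$$
is positive for $z\ne0$, and $\Psi(0)=0$. It is a fixed continuous function of $|z|/H$, so $\Psi\ge c$ on $\{H\le|z|\le2H\}$.

Put $\bar\psi=(\psi-(50H)^d)_+$. This function is $d/H$-Lipschitz, vanishes for $|z|\ge\frac1{50}$, and is within $CH^d$ of $\psi$.

By (2), every Lipschitz $\Phi$ supported in $3Q_0\times3Q_0$ and every $g\in N_{\tau_{4Q_0}}$ satisfy
$$|\mathbb E\Phi(gX,gX')-\mathbb E\Phi(X,X')|\le2\operatorname{Lip}(\Phi)\,\varepsilon.\tag{3}$$
Fix $x_0\in2Q_0$ and use coordinates centered at $x_0$. Let $\chi$ be a smooth probability density supported in $\mathbb B(0,\kappa)$ with $\chi(0)>0$. For fixed $E$, the function $\chi_E=\chi\circ E$ is also a probability density. We apply (3) in two ways, both admissible for small $\kappa$.

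First take $\Phi(x,x')=\chi(x)\bar\psi(x'-x)$ and $gx=E(x-t)$, and average over $t\sim\chi$. This gives
$$\mathbb E[\chi(X)\bar\psi(Z)]=\mathbb E[(\chi_E*\chi)(X)\,\bar\psi(EZ)]+O(\varepsilon/H).$$
Next take $\Phi(x,x')=\chi(x)\bar\psi(E(x'-x))$ and $gx=x-t$, and average over $t\sim\chi_E$. This gives
$$\mathbb E[\chi(X)\bar\psi(EZ)]=\mathbb E[(\chi*\chi_E)(X)\,\bar\psi(EZ)]+O(\varepsilon/H).$$
Subtract, average over $O$, and replace $\bar\psi$ by $\psi$. We obtain
$$\mathbb E[\chi(X)\Psi(Z)]\le C(H^d+\varepsilon/H).$$
A bounded number of choices of $x_0$ covers $2Q_0$ by sets on which $\chi\ge\chi(0)/2$, and the lemma follows. ∎

### A.3. Few invariant mini-batches are smooth in most places

Let $0<\delta\le\delta_0$ and $\rho=\delta^2$. The *tiles* $Q_1,\dots,Q_J$ are the cubes $Q(z,\rho)$ with $z\in2\rho\mathbb Z^d$ that meet $Q_0$. Thus $J\le\delta^{-2d}$. Put
$$\mathcal Q_\delta=\{4Q_0,4Q_1,\dots,4Q_J\}.$$
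In this subsection and the next we assume the following, where $b$ is a sufficiently large constant and $\delta_0$ is a sufficiently small one. Both depend only on $d,s,\eta$.

**(H)** We have $0<h\le\delta^b$ and $\varepsilon\le\delta^bh$. The random measure $A$ takes at most $h^{-1/\delta}$ values and is $\varepsilon$-invariant on every cube in $\mathcal Q_\delta$.

Let $\varphi$ be the uniform probability density on $\mathbb B(0,2h)$. For a probability measure $B$, put $F_B=(B*\varphi)^{1/2}$. This is a unit vector of $L^2(\mathbb R^d)$, and
$$\|F_B-F_{B'}\|_2^2\le\|B*\varphi-B'*\varphi\|_1\le C\,W_1(B,B')/h.\tag{4}$$
Set
$$H=h^{1/(d+1)},\qquad R=H^{-1/2},\qquad \beta=\delta^{d+1}.$$
Choose $1/\rho$-Lipschitz cutoffs $0\le\chi_j\le1$, equal to $1$ on $2Q_j$ and to $0$ outside $3Q_j$. Let $u_j$ be the orthogonal projection of $\chi_jF_A$ onto the Fourier frequencies $|\xi|>R$. We call tile $j$ *rough* if $\|u_j\|_2>\beta$.

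**Lemma A.5.** *Under (H), with probability at least $1-C\delta$ there are at most $C/\delta$ rough tiles.*

*Proof.* Divide the tiles into $9^d$ classes so that the cubes $8Q_j$ within a class are disjoint. It suffices to treat one class.

Put $\tau=\min(\tau_{4Q_1},\beta^3)$, so that $\tau\ge\delta^C$. For $j$ in the class, draw $g_j$ from normalized Haar measure on $N_\tau$, independently of each other and of $A$. Write $U_gu=u\circ g^{-1}$, which is a unitary operator on $L^2$.

*Step 1: some value of $A$ matches all the deformations.* Fix the $g_j$, and let $S$ be the product of the maps supplied by invariance on the cubes $4Q_j$. Their supports are disjoint, so all partial products are $2$-Lipschitz and $S=g_j$ on $4Q_j$. Hence $\mathbb W(S\sharp A,A)\le2J\varepsilon$.

By (4) and Markov's inequality, except with probability $CJ\varepsilon/(h\beta^2)\le\delta$, some possible value $B$ of $A$ satisfies $\|F_{S\sharp A}-F_B\|_2\le\beta/4$.

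By (2), $\chi_jF_{S\sharp A}=\chi_jF_{g_j\sharp A}$. If $g\in N_\tau$ has linear part $E$, then $F_{g\sharp A}^2\circ g=A*(\varphi\circ E)$ and $\|\varphi\circ E-\varphi\|_1\le C\tau$. Also $\|\chi_j\circ g^{-1}-\chi_j\|_\infty\le C\tau/\rho$. Therefore
$$\|U_{g_j}(\chi_jF_A)-\chi_jF_{g_j\sharp A}\|_2\le C\sqrt\tau+C\tau/\rho\le\beta/4.$$
It follows that $\|U_{g_j}(\chi_jF_A)-\chi_jF_B\|_2\le\beta/2$ for all $j$ in the class. So, with probability at least $1-\delta$, there is a single value $B$ such that every rough tile of the class satisfies
$$\langle U_{g_j}u_j,\chi_jF_B\rangle\ge\|u_j\|_2^2-\tfrac\beta2\|u_j\|_2\ge\beta^2/2.\tag{5}$$

*Step 2: a given value rarely matches.* We use the square-integrability computation of wavelet theory (Grossmann et al., 1985). Let $\|u\|_2,\|w\|_2\le1$, with $\hat u$ vanishing on $\{|\xi|\le R\}$. Plancherel's theorem in the translation variable gives
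$$\int_{\|E-\mathrm{Id}\|\le\frac12}\int_{\mathbb R^d}|\langle U_gu,w\rangle|^2\,dt\,dE=\int|\hat w(\xi)|^2\int_{\|E-\mathrm{Id}\|\le\frac12}|\hat u(E^\top\xi)|^2\,dE\,d\xi .$$
For $d\ge2$ and $\xi\ne0$, the map $E\mapsto E^\top\xi$ is a submersion from $SL_d(\mathbb R)$ to $\mathbb R^d$. The image of $dE$ on this compact set therefore has a bounded density. By rotation and scaling, the bound is $C|\xi|^{-d}$. Only $|\xi|>2R/3$ contributes, so the integral is at most $CR^{-d}$.

Fix the value of $A$, a candidate $B$ and a tile $j$. By Chebyshev's inequality, the probability over $g_j$ that the inner product in (5) is at least $\beta^2/2$ is at most
$$\theta:=C\beta^{-4}\tau^{-D}R^{-d}.$$
We have $R^{-d}=h^{d/(2d+2)}\le h^{1/3}$, and the other factors in $J\theta$ are at most $\delta^{-C}$. Hence $J\theta\le h^{1/4}$ for large $b$.

*Step 3: union bound.* Put $r=\lceil8/\delta\rceil$. Given $A$ and $B$, the events of Step 2 are independent across tiles. The probability that some $B$ satisfies (5) on $r$ tiles is thus at most
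$$h^{-1/\delta}(J\theta)^r\le h^{1/\delta}\le\delta.$$
Together with Step 1, this shows that the class has fewer than $r$ rough tiles with probability at least $1-2\delta$. ∎

### A.4. The mass gap

**Proposition A.6.** *Assume (H), and let $X$ have conditional law $A$. Then*
$$\mathbb P\big(X\in Q_0,\ \ \delta^{-2}h^d<A(\mathbb B(X,h))\le\delta^2\big)\le C\delta .$$

*Proof.* On this event, $X$ lies in a tile $Q_j$ of one of three kinds.

*Tiles with $A(Q_j)>2\delta^2$.* Since $A(\mathbb B(X,h))\le\delta^2$, the set $\{x:h<|x-X|\le2\sqrt d\rho\}$ has $A$-mass greater than $\delta^2$. Sum Lemma A.4 over dyadic scales and apply Markov's inequality. The probability of this case is at most
$$C\delta^{-2}(\rho^d+\varepsilon/h)\le C\delta.$$

*Rough tiles with $A(Q_j)\le2\delta^2$.* By Lemma A.5, these contribute at most $C\delta+(C/\delta)\,2\delta^2\le C\delta$.

*Tiles that are not rough.* Let $\mathcal V$ be the union of the cubes $\frac32Q_j$ over these tiles, and put $f=F_A^2$. Let $Y\sim\varphi$ be independent of $(A,X)$. Given $A$, the point $X+Y$ has density $f$.

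With probability $2^{-d}$ we have $|Y|\le h$. If also $A(\mathbb B(X,h))>\delta^{-2}h^d$, then
$$f(X+Y)\ge\frac{A(\mathbb B(X,h))}{\operatorname{vol}\mathbb B(0,2h)}>\frac1\delta .$$
The probability of this case is therefore at most $2^d\,\mathbb E\int_{\mathcal V}f\,\mathbf 1_{\{f>1/\delta\}}$.

For every $z$ we have the pointwise inequality
$$f(x)\mathbf 1_{\{f(x)>1/\delta\}}\le4|F_A(x+z)-F_A(x)|^2+4\delta f(x)f(x+z).\tag{6}$$
Indeed, the first term suffices when $F_A(x+z)\le F_A(x)/2$, and the second suffices otherwise. We integrate (6) over $\mathcal V$ and average over the annulus $\frac54H\le|z|\le\frac74H$. For large $b$, we have $2H\le\rho/2$, $RH\le\beta$ and $4h\le H/4$.

For $x\in\frac32Q_j$, both $x$ and $x+z$ lie where $\chi_j=1$. If tile $j$ is not rough, splitting $\chi_jF_A$ at frequency $R$ gives
$$\int_{\frac32Q_j}|F_A(x+z)-F_A(x)|^2\,dx\le(CRH+2\beta)^2\le C\beta^2.$$
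So the first term of (6) contributes at most $CJ\beta^2\le C\delta^2$.

For the second term, note that $\mathcal V\subset\frac32Q_0$ and that the convolution moves each point by at most $2h$. By Lemma A.4, its expected contribution is at most
$$C\delta H^{-d}\,\mathbb P\big(X\in2Q_0,\ H\le|Z|\le2H\big)\le C\delta\big(1+\varepsilon/H^{d+1}\big)\le C\delta,$$
since $H^{d+1}=h$. ∎

### A.5. Proof of Theorem 3.3

Put $w_0=\lambda(Q_0)/2$. For a small constant $c_2\le\min(\delta_0,1/d)$, set
$$\delta=c_2/K,\qquad h=\delta^bM^{-1/d},\qquad\varepsilon=\delta^bh .$$

**Claim.** *No tree of the given shape with $A_0(Q_0)\ge w_0$ has all its levels $\varepsilon$-invariant on all cubes of $\mathcal Q_\delta$.*

Suppose that such a tree exists. Each level takes at most $M^K\le h^{-dK}\le h^{-1/\delta}$ values, so it satisfies (H).

Group consecutive levels greedily, keeping the product of the branching numbers in each group at most $M$. Two consecutive groups have product greater than $M$. We thus obtain levels $0=\ell_0<\dots<\ell_{L'}=L$ with $L'\le2K+1\le3K$. Let $X=x_I$ and
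$$p_t=A_{\ell_t}(\mathbb B(X,h)).$$
Clearly $p_{L'}=1$.

We next check that $p_0\le\delta^2$ when $X\in Q_0$. For $x\in Q_0$, take a $1/h$-Lipschitz function $0\le\Phi\le1$ that equals $1$ on $\mathbb B(x,h)$ and vanishes outside $\mathbb B(x,2h)$. The measure $A_0$ is deterministic, so invariance and (2) give
$$\int\Phi\,dA_0\le\int\Phi(\cdot+z)\,dA_0+\varepsilon/h\qquad\text{for }|z|\le\tau_{4Q_0}.$$
Averaging over $z$ yields $A_0(\mathbb B(x,h))\le Ch^d+\varepsilon/h\le\delta^2$.

On $\{X\in Q_0\}$ there is therefore a $t$ with $p_t\le\delta^2<p_{t+1}$. Fix $t$. By Proposition A.6, this happens together with $p_t>\delta^{-2}h^d$ with probability at most $C\delta$.

For the remaining case, let $\alpha_t$ be the conditional probability of the realized node at level $\ell_{t+1}$, given its ancestor at level $\ell_t$. That ancestor has at most $M$ descendants at level $\ell_{t+1}$, so $\mathbb E[1/\alpha_t]\le M$. Also $A_{\ell_t}\ge\alpha_tA_{\ell_{t+1}}$ as measures. Hence
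$$\mathbb P\big(p_t\le\delta^{-2}h^d,\ p_{t+1}>\delta^2\big)\le\mathbb P\big(1/\alpha_t>\delta^4h^{-d}\big)\le Mh^d\delta^{-4}=\delta^{bd-4}\le\delta .$$
Summing over $t$ gives $w_0\le CK\delta=Cc_2$, where $C$ does not depend on $c_2$. This is false for small $c_2$, which proves the claim.

Let $\mathsf P_K$ be the uniform mixture of the distributions $\mathsf P_Q$, $Q\in\mathcal Q_\delta$. Fix a seed for which the source tree of $\lambda$ has $A_0(Q_0)\ge w_0$. The claim and Lemma A.3 give
$$\mathsf P_K\Big(\mathcal R>\frac{\delta^{2b}}{9q}M^{-1/d}\Big)\ge\frac{c_1}{J+1}\ge cK^{-2d}.\tag{7}$$

*(i)* The function $(x,y)\mapsto|y-Tx|$ is $2$-Lipschitz and vanishes on the support of $\pi^*$. Thus $\mathcal R\le2\mathcal E$, and (7) gives the assertion for these seeds.

For any other seed, $A_0(Q_0)<\lambda(Q_0)/2$. Testing against a fixed Lipschitz cutoff supported in $Q_0$ gives $\mathcal E(\lambda,\lambda)\ge W_1(A_0,\lambda)\ge c$. The pair $(\lambda,\lambda)$ has $\mathsf P_K$-probability at least $1/(2q)$, so the assertion holds for this seed too. Integrating over the seed proves (i).

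*(ii)* Write $T=\nabla\phi$, let $\phi^*$ be the Legendre transform of $\phi$, and put
$$G(x,y)=\phi(x)+\phi^*(y)-x\cdot y.$$
Since $\frac23\mathrm{Id}\preceq\nabla^2\phi^*\preceq2\,\mathrm{Id}$, Taylor's formula at $Tx$ gives
$$\tfrac13|y-Tx|^2\le G(x,y)\le|y-Tx|^2.\tag{8}$$
Moreover,
$$|x-y|^2=\big(|x|^2-2\phi(x)\big)+\big(|y|^2-2\phi^*(y)\big)+2G(x,y).$$
The integrals of the first two terms depend only on the leaf measures. For an unbiased rule, their expectations sum to $W_2^2(\mu,\nu)$, because $G$ vanishes on the support of $\pi^*$. For each pair we conclude that
$$\mathbb E\,\mathcal D-W_2^2=2\,\mathbb E\min_{\pi\text{ hierarchical}}\int G\,d\pi\ge\tfrac23\,\mathbb E\,\mathcal R^2.\tag{9}$$
Unbiasedness also gives $\mathbb E\,A_0(Q_0)=2w_0$ for the tree of $\lambda$. Hence $A_0(Q_0)\ge w_0$ with probability at least $w_0$. Combining (7) and (9) proves (ii). ∎

### A.6. Proof of Theorem 3.4

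The two lower bounds for $d\ge2$ follow from Theorem 3.3 with $K=L$.

For the upper bounds, use one level with $m_\ell=M$ and make all the other indices deterministic. Every coupling of the leaf measures is then hierarchical. Divide $\Omega$ into $\lfloor M^{1/d}\rfloor^d$ equal cubes. For each of the two measures, draw one point from its conditional distribution on each cube, and give that point the mass of the cube. This rule is unbiased.

Move both coordinates of $\pi^*$ to the representatives of their cubes. The resulting plan is within $CM^{-1/d}$ of $\pi^*$ in $W_1$, and $|y-Tx|\le CM^{-1/d}$ on its support. Together with (8) and the identity in (9), this gives both upper bounds.

The plan $\hat\pi$ computed by the $M\times M$ problem attains the same rate. It minimizes $\int G\,d\pi$, so (8) gives
$$W_1(\hat\pi,\pi^*)\le\int|y-Tx|\,d\hat\pi+2W_1(A_0,\mu)\le CM^{-1/d}.$$

Finally, every measure on $n$ points is at $W_1$ distance at least $cn^{-1/d}$ from $\lambda$, by a volume estimate. This bounds the minimax plan error from below in all cases.

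If the trees may depend on both measures, choose a source tree with $W_1(A_0,\mu)\le Cn^{-1/d}$, and let the target tree be its image under $T$. The coupling $I'=I$ is hierarchical and has error at most $Cn^{-1/d}$.

If $d=1$, the same construction can be carried out separately. Place the quantiles of orders $(i-\frac12)/n$ of each measure on the leaves in lexicographic order, with equal weights. The optimal map sends each source quantile to the corresponding target quantile, so the coupling $I'=I$ has error at most $C/n$. ∎
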